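# Minimax Exponents of Single Functional Index Quantile Regression for Gaussian Curves with Missing Responses and Overlap Only along the Unknown Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work concerns the conditional quantiles of a bounded response given a Gaussian curve, in the single functional index model with i.i.d. data and responses missing at random. The link is Hölder of order $\beta\in(0,1]$, and the unknown index lies in a set whose entropy at scale $w$ is $O(w^{-D})$. The response probability is assumed to be at least $p>0$ only after conditioning on the index, so it may vanish on a large set of curves. For the absolute error averaged over curves and quantile levels, the rate $n^{-\beta/\nu+o(1)}$ is attained and shown to be minimax on ellipsoids of indices. Here $\nu=\max(2\beta+1,2\beta+D,1+D)$ if $p<1/2$, while $\nu$ takes its complete-data value $\max(2\beta+1,2\beta+D)$ if $p>1/2$. For $p<1/2$ and a response density bounded below, the unconditional quantiles and their confidence intervals have $\nu=\max(2\beta+1,1+D)$. The estimators use the constants of the model and are not computationally efficient.

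**Keywords:** functional data analysis, single functional index, conditional quantile, missing at random, overlap, minimax rate

**JEL Classification:** C13, C14, C21

## 1. Introduction

Nonparametric regression on a curve is slow, because small balls of a function space carry very little probability. The single functional index model avoids this by letting the response $Y$ depend on the curve $X$ through one projection $\langle\theta,X\rangle$. With incomplete data, three difficulties remain:

1. The link is an unknown function.
2. The index $\theta$ is unknown and infinite-dimensional.
3. Whole families of curves may never come with a recorded response.

For responses missing at random (MAR), Kadiri et al. (2023) and Allal et al. (2024) studied kernel estimators of the conditional quantile along a given index. Hypothesis (H5) of the latter paper requires a positive response probability given the projection only. This is an attractive condition, since overlap in the full covariate is very restrictive in high dimension (D'Amour et al., 2021). Its causal counterpart is overlap in a prognostic score (Hansen, 2008; Luo et al., 2017). However, it guarantees information only along the very direction that has to be found.

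Other work treats parts of this problem. For complete data, Chen et al. (2011) obtained a polynomial rate with an unknown functional index, without identifying the best exponent. Lepski and Serdyukova (2014) found the pointwise minimax rate in dimension two. Luo et al. (2017) proved asymptotic results under reduced overlap for vector covariates. Kalavasis et al. (2024) and Cai et al. (2025) extrapolated without overlap for classes, such as polynomials, which are determined by their values on a set of positive measure. Hölder links lack that property.

This study determines what can be learned when all three difficulties are present, for Gaussian curves and bounded responses. Let $\beta\le1$ be the smoothness of the link, $D$ the entropy exponent of the index set, and $p$ the lower bound for the response probability along the index. For $p<1/2$, the minimax rate in average absolute error is $n^{-\beta/\nu+o(1)}$, where **$\nu$ is the sum of the two largest of the numbers $2\beta$, $1$ and $D$.** There are two consequences:

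- If $\beta\ge1/2$, overlap along the index gives the complete-data exponent for every $p>0$ and every $D$. The error includes the curves whose response is never seen.
- If $2\beta<\min(1,D)$ and $p<1/2$, a slower rate $n^{-\beta/(1+D)}$ appears. It occurs neither with complete data nor with a finite-dimensional index.

The obstacle is that two very different candidates can agree on the observed curves outside a slab of width $h$. Comparing all $\exp(h^{-D})$ indices on such slabs by a union bound leads to the denominator $2\beta+1+D$. The central result, Lemma 3.3, shows that $\exp(n^{\kappa})$ linear tests suffice instead, for arbitrarily small $\kappa$ and every missingness mechanism allowed by the model.

Several ideas are borrowed. Estimation by testing goes back to Le Cam and to Birgé (1983). Lemma 3.4 is a regularity argument in the spirit of Frieze and Kannan (1999). The Carbery–Wright inequality was used against unknown truncation by Daskalakis et al. (2018). The lower bound perturbs the regression and the response probability jointly, as in Robins et al. (2009), along a hidden direction, as in Diakonikolas et al. (2017).

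Section 2 gives the model and the estimators. Section 3 proves the rates of almost complete convergence. Section 4 proves their optimality and gives confidence intervals.

## 2. Model and estimator

### 2.1. The functional nonparametric framework

Let $X$ take values in a separable Hilbert space $\mathcal H$, let $Y\in[0,1]$, and let $\delta$ indicate that $Y$ is observed. The data are $2n$ independent copies of $(X,\delta,\delta Y)$. The single index and MAR assumptions together read

$$\mathbb P(Y\le y\mid X,\delta)=F(y,\langle\theta^*,X\rangle).\tag{2.1}$$

The index $\theta^*$ belongs to a known set $\Theta\subset\mathcal H$ with a known semi-metric $d$. Let $\vartheta(\gamma,x)$ be the $\gamma$-quantile of $F(\cdot,\langle\theta^*,x\rangle)$. Let $F_Y$ and $\vartheta(\gamma)$ be the distribution function and the quantile of $Y$. With $P$ the law of $X$, the loss is

$$\mathcal L(\hat\vartheta)=\int\!\!\int_0^1|\hat\vartheta(\gamma,x)-\vartheta(\gamma,x)|\,d\gamma\,P(dx).$$

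Write $\pi=\mathbb P(\delta=1\mid X)$, $Pf=\mathbb Ef(X)$ and $Qf=\mathbb E\,\delta f(X)$. The empirical versions are $P_n',Q_n'$ on the first half of the sample and $P_n,Q_n$ on the second.

### 2.2. The estimators

Take a bandwidth $h$, a small $\kappa>0$, and $p_1\in(0,p)$, where $\beta,L,p$ are the constants in the hypotheses below. Put

$$\ell=\log n,\qquad\varepsilon=h^\beta,\qquad\tau=n^{-\kappa},\qquad\mathcal W=\{h,2h,4h,\dots\}\cap(0,\ell^{-3}].$$

For $w\in\mathcal W$, let $\Theta_w\subset\Theta$ be a minimal $w$-net and $\theta_w$ its point nearest to $\theta$. Within the class of $\beta$-Hölder functions $\mathbb R\to[0,1]$ with constant $L$, choose an $\varepsilon$-net $\mathcal G$ for the uniform norm on $[-\ell,\ell]$, with $\log|\mathcal G|\le C\ell/h$. Fix $y\in\{1/n,2/n,\dots,1\}$ and let $Z=\mathbf 1\{Y\le y\}$.

*Screening.* A couple $(\theta,g)\in\Theta_h\times\mathcal G$ is *admissible* if, for every $w\in\mathcal W$ and every interval $J$ of length at least $w\ell^2$, the set $B=\{x:\langle\theta_w,x\rangle\in J\}$ satisfies

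$$Q_n'(B)\ge p_1P_n'(B)-\frac{\ell^2}{n},\qquad\big|Q_n'[(Z-g(\langle\theta_w,\cdot\rangle))\mathbf 1_B]\big|\le\ell^2w^\beta Q_n'(B)+\ell\sqrt{\frac{Q_n'(B)}{n}}.\tag{2.2}$$

Let $\mathcal F$ be the set of functions $g(\langle\theta,\cdot\rangle)$ given by admissible couples.

*Tests.* There are three versions. A pair $f_1,f_2\in\mathcal F$, with difference $u=f_1-f_2$, is *critical*

- in version A, if $Q_nu^2\le\ell^3\varepsilon^2$ and $P_n|u|\ge\tau^{-10}\varepsilon$;
- in version B, never;
- in version C, if $|P_nu|\ge\tau^{-10}\varepsilon$.

For a vector $\psi\in[-1,1]^n$ indexed by the second half of the sample, put $R(\psi)=\tau^{-7}\varepsilon(P_n|\psi|+h)$. The vector *separates* the pair if $|Q_n(\psi u)|>2R(\psi)$. Let $\Psi$ be a smallest family of rational vectors separating every critical pair, with ties broken in a fixed order. It does not depend on the responses in the second half.

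*Fit.* Let $\hat f_y$ minimise $Q_n(Z-f)^2$ over those $f\in\mathcal F$ for which

$$|Q_n[\psi(Z-f)]|\le R(\psi)\quad\text{for all }\psi\in\Psi.\tag{2.3}$$

If any step is impossible, put $\hat f_y=0$. Finally, define

$$\hat\vartheta(\gamma,x)=\int_0^1\mathbf 1\{\hat f_{\lceil ny\rceil/n}(x)<\gamma\}\,dy,\qquad\hat F_Y(y)=P_n\hat f_y.$$

### 2.3. Assumptions on the functional variable

Below, $\|S\|$ is the $L^2$ norm of a random variable $S$.

**(H1)** $X$ is centred Gaussian. There are $L\ge1$ and $D>0$ such that, for $\theta,\theta'\in\Theta$ and $0<w\le1$,

$$L^{-1}\le\|\langle\theta,X\rangle\|\le L,\qquad\|\langle\theta-\theta',X\rangle\|\le d(\theta,\theta'),\qquad\log|\Theta_w|\le Lw^{-D}.$$

### 2.4. The nonparametric model

**(H2)** For some $\beta\in(0,1]$, $\ |F(y,t)-F(y,t')|\le L|t-t'|^\beta$ for all $y,t,t'$.

**(H3)** $\mathbb P(\delta=1\mid\langle\theta^*,X\rangle)\ge p>0$ almost surely.

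**Remark 2.1.** Apart from (H1) and (H3), the covariance of $X$ and the function $\pi$ are unknown and arbitrary. The link may be flat or non-monotone.

Suppose that $\Theta$ is bounded and the covariance is dominated by a known trace-class operator $\Gamma$. For $d(\theta,\theta')=\|\Gamma^{1/2}(\theta-\theta')\|_{\mathcal H}$, Sudakov's inequality gives the entropy bound with $D=2$. For Brownian motion it holds with $D=1$. Neither case needs smoothness of the index.

## 3. Asymptotic study

In this section $c,C$ denote positive constants depending only on $\beta,D,L,p,p_1,\kappa$. The notation $a\lesssim b$ means $a\le n^{o(1)}b$, with the same uniformity. A probability is *negligible* if it is $O(n^{-k})$ for every $k$. *Standard* variables are $N(0,1)$ projections of $X$, and $\varphi$ is their density. Fix $p_1>p_2>\dots>p_5>0$, with $p_5>1/2$ if $p_1>1/2$.

For standard $A,A'$ and an interval $I$,

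$$\mathbb E\frac{\mathbf 1\{A\in I,\ |A'|\le\ell\}}{\varphi(A')}=\int_{-\ell}^{\ell}\mathbb P(A\in I\mid A'=s)\,ds\le C\ell|I|.\tag{3.1}$$

Indeed, if the correlation $r$ has $|r|\ge1/2$, the integral over $\mathbb R$ is $|I|/|r|$. Otherwise the conditional density is bounded.

### 3.1. Almost complete convergence

**Theorem 3.1.** *Assume (2.1) and (H1)–(H3), and let $\kappa$ be small enough. For large $n$, uniformly over the model, each of the following holds with probability at least $1-n^{-2}$.*

1. *In version A with $h=n^{-1/\max(2\beta+1,\,2\beta+D,\,1+D)}$, one has $\mathcal L(\hat\vartheta)\le2n^{10\kappa}h^\beta$.*
2. *In version B with $p>p_1>1/2$ and $h=n^{-1/\max(2\beta+1,\,2\beta+D)}$, one has $\mathcal L(\hat\vartheta)\le2n^{10\kappa}h^\beta$.*
3. *In version C with $h=n^{-1/\max(2\beta+1,\,1+D)}$, one has $|\hat F_Y(y)-F_Y(y)|\le2n^{10\kappa}h^\beta$ at every grid point $y$.*

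Put $\Delta=h^{-D}/n$. These bandwidths satisfy

$$n\varepsilon^2h\ge1\ \ \text{(A, B, C)},\qquad\Delta\le\varepsilon^2\ \ \text{(A, B)},\qquad\Delta\le h\ \ \text{(A, C)}.\tag{3.2}$$

Let $f^\circ=g^\circ(\langle\theta^\circ,\cdot\rangle)$, where $\theta^\circ=\theta^*_h$ and $g^\circ\in\mathcal G$ approximates $F(y,\cdot)$. The theorem is deduced from the following lemmas.

**Lemma 3.1.** *Outside an event of negligible probability:*

*(i) $f^\circ\in\mathcal F$, and $|f^\circ(X_i)-F(y,\langle\theta^*,X_i\rangle)|\le C\ell\varepsilon$ for all $i$.*

*(ii) Every $f\in\mathcal F$ has the form $g(T)$, with $g$ $\beta$-Hölder with constant $L^2$ and $T$ standard. For each union $U$ of $k$ disjoint intervals of length at least $h\ell^3$,*

$$Q(T\in U)\ge p_2P(T\in U)-\ell^3(k/n+\Delta).\tag{3.3}$$

*(iii) If $\Delta\le h$, the links of two admissible couples with the same $\theta_w$ satisfy $|g(t)-g'(t)|\lesssim w^\beta+\varepsilon/\varphi_t$, where $\varphi_t=\varphi(t/\|\langle\theta_w,X\rangle\|)$.*

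**Proof.** The relative deviation inequalities (Vapnik, 1998) give the following. For a class with shatter coefficient $S(2n)$ and any fixed $c>0$, outside a negligible event,

$$|P_n'(B)-P(B)|\le cP(B)+C(\log S(2n)+\ell^2)/n$$

for all sets $B$ in the class. The same holds for $Q$.

(i) Outside a negligible event, $|\langle\theta^\circ_w-\theta^*,X\rangle|\le2w\ell$ and $|\langle\theta^*,X\rangle|\le\ell$. Moving the ends of $J$ by $2w\ell$ changes its Gaussian probability by a factor $1+o(1)$, up to a negligible amount. Hence (H3) gives $Q(B)\ge(p-o(1))P(B)$ up to a negligible amount, and the first part of (2.2) follows.

Given the design, $Z_i-g^\circ(\langle\theta^\circ_w,X_i\rangle)$ has mean at most $C\ell w^\beta$ in absolute value. Hoeffding's inequality over the $O(n^2)$ subsets cut out by intervals gives the second part.

(ii) Standardise, and add the first inequalities in (2.2) for $w=h$. Then apply the deviation bound, with $\log S(2n)\le C(k\ell+h^{-D})$, for each $k\le n$. Larger $k$ are trivial.

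(iii) One may assume $\varphi_t\ge\ell^5\varepsilon$. Take $J$ centred at $t$, of length $\ell^2w+\ell^4h/\varphi_t\le2/\ell$. Then $P(B)\ge c\ell^4h$, so the deviation bound and (2.2) give $Q_n'(B)\ge h$. Subtract the two residual constraints. The average of $g-g'$ over the complete cases in $B$ is at most $2\ell^2w^\beta+2\ell\varepsilon$ in absolute value. The oscillation of $g-g'$ on $J$ is $\lesssim w^\beta+\varepsilon/\varphi_t$. ∎

From now on, condition on a first half for which these conclusions hold. A *slab test of width $b\in[h,1]$* is a function $\psi$ with $|\psi(X)|\le\mathbf 1\{A\in I\}$, where $A$ is standard and $I$ is an interval of length $b$.

**Lemma 3.2.** *Let $\Delta\le h$ and $N\ge1$. For a fixed slab test of width $b$, with probability at least $1-e^{-N}$,*

$$\max_{f\in\mathcal F}|(Q_n-Q)(\psi f)|\lesssim N\varepsilon b.$$

*With the same probability, $\max_{f\in\mathcal F}|(P_n-P)f|\lesssim N\varepsilon$.*

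**Proof.** Let $w_0=\max\mathcal W$. To each value of $\theta_w$ that occurs, attach the link $g_w$ of one admissible couple. For an admissible $(\theta,g)$, put $s(t)=\min(1,\varepsilon/\varphi_t)$, computed from $\theta_{w_0}$. The standard deviations at different levels differ by $O(\ell^{-3})$, so Lemma 3.1(iii) gives $|g-g_w|\lesssim w^\beta+s$.

Set $\check g_{w_0}=g_{w_0}$. Obtain $\check g_w$ from $\check g_{2w}$ by adding $g_w-g_{2w}$, truncated at a suitable level $n^{o(1)}w^\beta$. Then $|g-\check g_h|\lesssim s$, and each $\check g_w$ has Hölder constant $\lesssim1$. The increment

$$\check g_w(\langle\theta_w,X\rangle)-\check g_{2w}(\langle\theta_{2w},X\rangle)$$

ranges over at most $\exp(Cw^{-D})$ functions. Its absolute value is $\lesssim w^\beta(1+|\xi|)$, with $\xi$ Gaussian and $\|\xi\|\le3$. The top term obeys the same bounds, since $w_0\gtrsim1$.

After multiplication by $\delta\psi$, the $k$-th absolute moment is at most $k!\,(n^{o(1)}w^\beta)^kb$. Bernstein's inequality and a union bound therefore control level $w$ by

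$$n^{o(1)}w^\beta\Big(\sqrt{b(w^{-D}+N)/n}+(w^{-D}+N)/n\Big)\lesssim N\varepsilon b.$$

The last step uses $w^{2\beta-D}\le\max(1,\varepsilon^2h^{-D})\le n\varepsilon^2h$ and $w^{\beta-D}\le\max(1,\varepsilon h^{-D})\le n\varepsilon h$. There are $O(\ell)$ levels.

The remainder contributes $\lesssim(Q_n+Q)(|\psi|\,s(\langle\theta,\cdot\rangle))$. Its $Q$-part is $\lesssim\varepsilon b$ by (3.1). The link $s$ depends only on $\theta_{w_0}$ and has Hölder constant $\lesssim1$, so the same chaining controls its $Q_n$-part. For the last assertion, replace $\delta\psi$ and $b$ by $1$. ∎

**Lemma 3.3.** *Let $\Delta\le h$, and let $\mathcal Z$ be a nonempty family of pairs from $\mathcal F$, with differences $u_z$. Suppose that either*

*(a) all pairs satisfy $Pu_z\ge\tau^{-9}\varepsilon$, or*

*(b) all pairs satisfy $P|u_z|\ge\tau^{-9}\varepsilon$ and $Q|u_z|\le\ell^2\varepsilon$.*

*Then one slab test $\psi$, of some width $b$, satisfies $Q(\psi u_z)\ge\tau^{-8}\varepsilon b$ for a proportion at least $\exp(-\tau^{-11/2})$ of $\mathcal Z$.*

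This lemma is proved in Section 3.2.

**Proof of Theorem 3.1.** In versions A and B, $\log|\mathcal F|\le C\ell n\varepsilon^2$. By Hoeffding's inequality, $P_n|u|$ and $Q_n|u|$ are within $C\ell\varepsilon$ of their means, for all pairs. Thus critical pairs satisfy (b) in version A. By Lemma 3.2 with $N=\tau^{-6}$, suitably ordered critical pairs satisfy (a) in version C.

Start from all pairs satisfying the relevant condition, and apply Lemma 3.3 repeatedly to those not yet treated. Since $\log|\mathcal F|\lesssim n$, this ends after at most $\exp(\tau^{-6})$ tests. These tests do not depend on the second half.

Lemma 3.2 with $N=2\tau^{-6}$ applies to all of them at once. Also $P_n|\psi|\le Cb$ for all of them, by Bernstein's inequality, because $\tau^{-6}\le nh$ for small $\kappa$. Hence each critical pair has a test with

$$|Q_n(\psi u)|\ge\tfrac12\tau^{-8}\varepsilon b>2R(\psi).$$

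Rational approximation preserves the strict inequality. Consequently $|\Psi|\le\exp(\tau^{-6})$. In version B, $\Psi$ is empty.

Given the design, Hoeffding's inequality and Lemma 3.1(i) yield, for all $\psi\in\Psi$,

$$|Q_n[\psi(Z-f^\circ)]|\le C\ell\varepsilon P_n|\psi|+C\tau^{-3}\sqrt{P_n|\psi|/n}\le R(\psi),$$

since $1/n\le\varepsilon^2h$. So both $f^\circ$ and $\hat f_y$ satisfy (2.3), and they cannot form a critical pair.

In version C this proves part 3, because $|P_nf^\circ-F_Y(y)|\lesssim\varepsilon$.

In versions A and B, let $u=\hat f_y-f^\circ$. The least squares inequality and a union bound over $\mathcal F$ give

$$Q_nu^2\le2Q_n[(Z-f^\circ)u]\le C\ell\varepsilon\,(Q_nu^2)^{1/2}.$$

Thus $Q_nu^2\le\ell^3\varepsilon^2$. In version A it follows that $P|u|\le\tau^{-10}\varepsilon+C\ell\varepsilon$. In version B it follows that $Q|u|\lesssim\varepsilon$, and inequality (3.9) below gives $P|u|\lesssim\varepsilon$.

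All exceptional events are negligible, so they can be united over the grid. Finally, Fubini's theorem and monotonicity in $y$ give

$$\mathcal L(\hat\vartheta)\le\max_yP|\hat f_y-F(y,\langle\theta^*,\cdot\rangle)|+1/n.$$

Since $P|f^\circ-F(y,\langle\theta^*,\cdot\rangle)|\lesssim\varepsilon$, parts 1 and 2 follow. ∎

### 3.2. Existence of a common test

The plan is to find a large subfamily whose indices share a common part, the remainders being almost orthogonal from pair to pair. On average, a fixed missingness mechanism cannot follow these remainders. This reduces the problem to two dimensions.

Write each pair as $(g_1(T_1),g_2(T_2))$, as in Lemma 3.1(ii). Change the sign of $T_2$ if necessary, so that $\mathbb ET_1T_2\ge0$. Let $\zeta_1,\zeta_2$ be independent $N(0,1)$ variables, independent of $X$, and put

$$\eta=h\ell^3,\qquad S_j=T_j+\eta\zeta_j,\qquad\tilde u=g_1(S_1)-g_2(S_2).$$

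Then $\mathbb E(|\tilde u-u|\mid X)\lesssim\varepsilon$. For a finite-dimensional space $V$ of projections of $X$, write $S_j=a_j+W_j$, with $a_j\in V$ and $W_j\perp V$. The dependence on $z$ is suppressed. When two pairs $z,z'$ are compared, even equal ones, the second uses independent copies of the $\zeta_j$.

**Lemma 3.4.** *There are a space $V$, standard variables $A_1,A_2\in V$, numbers $\sigma_1,\sigma_2\in[\eta,C\ell^{-3}]$, and a subfamily $\mathcal Z'$ of proportion at least $\exp(-n^{o(1)}\tau^{-5})$, on which*

$$\sigma_j\le\|W_j\|\le2\sigma_j,\qquad\big\|a_j/\|a_j\|-A_j\big\|\le h.\tag{3.4}$$

*Moreover, for each $z'\in\mathcal Z'$, all but a proportion $e^{-1/\tau}$ of the $z\in\mathcal Z'$ have maximal correlation at most $\tau$ between $\operatorname{span}(W_1,W_2)$ and $\operatorname{span}(W_1',W_2')$.*

**Proof.** Classify the pairs by their signs and their points in $\Theta_{w_0}$, and keep a largest class. Its proportion is at least $\exp(-C\ell^{3D})$. Let $V$ be spanned by the $T_1,T_2$ of one member. Then $\|W_j\|\le C\ell^{-3}$ throughout the class.

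Say that $z$ is *linked* to $z'$ if some unit vector of $\operatorname{span}(W_1,W_2)$ has a projection of norm greater than $\tau$ on $V+\operatorname{span}(T_1',T_2')$. Otherwise the maximal correlation is at most $\tau$. If a proportion at least $\exp(-\tau^{-3})$ of the current family is linked to one $z'$, keep only those pairs and add $T_1',T_2'$ to $V$. Repeat as long as possible.

Each step multiplies the Gram determinant of $(W_1,W_2)$ by at most $1-\tau^2$, for every retained pair. This determinant stays in $[\eta^4,1]$ because of the $\zeta_j$. So the process stops after $\lesssim\tau^{-2}$ steps, with $\dim V\lesssim\tau^{-2}$.

Finally, classify by the dyadic sizes of $\|W_j\|$ and by an $h$-net of the unit sphere of $V$. There are at most $\exp(n^{o(1)}\tau^{-2})$ classes, and a largest one has all the stated properties. ∎

Put $c_0=(p_2-p_3)/8$ and $\Omega=\{\mathbb E(\pi\mid V)\ge c_0\}$.

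**Lemma 3.5.** *There is a function $\rho(X)$, with $|\rho|\le C$, having the following property. Let $\operatorname{av}$ denote the average over any subfamily of $\mathcal Z'$ of proportion at least $n^{-4}$. Let $H_z$ be functions of $(S_1,S_2)$ and let $v$ be $V$-measurable, all bounded by $1$. Then*

$$\operatorname{av}\mathbb E(\pi\rho vH_z)=\operatorname{av}\mathbb E(\mathbf 1_\Omega vH_z)+O(n^{-10}).$$

**Proof.** Let $k=\lceil20/\kappa\rceil$. Let $\mathcal P$ be the space of square-integrable polynomials of degree at most $k$ in projections of $X$ orthogonal to $V$, with $V$-measurable coefficients.

By Carbery and Wright (2001), a nonzero Gaussian polynomial $H$ of degree at most $k$ satisfies $\mathbb P(|H|\le t\,\mathbb E|H|)\le Ckt^{1/k}$. Apply this given $V$, with $t$ chosen to make the right side $c_0/2$. On $\Omega$ one obtains $\mathbb E(\pi|H|\mid V)\ge c\,\mathbb E(|H|\mid V)$. Hence $|\mathbb E\mathbf 1_\Omega H|\le C\,Q|H|$ on $\mathcal P$. The Hahn–Banach theorem in $L^1(Q)$ gives $\rho$ with

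$$\mathbb E(\pi\rho H)=\mathbb E(\mathbf 1_\Omega H),\qquad H\in\mathcal P.$$

Expand $H_z$, given $V$, in Hermite polynomials, and let $H_z^{>}$ be the part of degree above $k$. If two Gaussian spaces have maximal correlation at most $\tau$, their chaoses of degree $i$ have maximal correlation at most $\tau^i$. Therefore

$$\|\operatorname{av}\mathbb E(H_z^{>}\mid X)\|^2=\operatorname{av}_z\operatorname{av}_{z'}\mathbb E(H_z^{>}H_{z'}^{>})\le\tau^k+n^4e^{-1/\tau}\le2n^{-20}.$$

So $v\operatorname{av}\mathbb E(H_z\mid X)$ is within $O(n^{-10})$ of $\mathcal P$ in $L^2$, and the identity follows. ∎

For each $j$, divide $\mathbb R$ into *windows* of length $K\sigma_j$, where $K$ is a large constant. The *bulk* is the interval $\{\varphi\ge\varepsilon\}$. Its complement has probability $\lesssim\varepsilon$. On a window $I$ in the bulk, $\varphi$ equals a constant $\varphi_I$ up to a factor $1+o(1)$. Call $I$ *regular* if it lies in the bulk and $\mathbb P(\Omega\mid A_j\in I)\ge p_3$.

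**Lemma 3.6.** *For $K$ large enough, the non-regular windows in the bulk have total probability $\lesssim\Delta$.*

**Proof.** Suppose there are $k$ such windows, with union $U$ and total probability $m$. Remove a fraction $c_0$ from both ends of each window, obtaining $U'$.

Take any pair satisfying (3.4), so that $\|T_j-A_j\|\le C\sigma_j$. Given $T_j=t\in U'$, the variable $A_j-t$ has mean and standard deviation $O(\sigma_j)$. For large $K$, it follows that $A_j\in U$ with conditional probability at least $1-c_0$. By (3.3),

$$(p_2-4c_0)m-\ell^3(k/n+\Delta)\le Q(A_j\in U)\le(p_3+c_0)m.$$

Since $k/n\le m/(nh\varepsilon)\le\varepsilon m$, the result follows. ∎

**Lemma 3.7.** *If $\Delta\le h$ and a pair in $\mathcal Z'$ has $\mathbb E\mathbf 1_\Omega|\tilde u|\lesssim\varepsilon$, then $\mathbb E|\tilde u|\lesssim\mathbb E|\mathbb E(\tilde u\mid V)|+\varepsilon$.*

**Proof.** Let $\omega=\|S_1-S_2\|$. The conditional standard deviation of either $S_j$ given the other is comparable to $\omega$. The first aim is to show that

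$$\int|g_j(x+v)-g_j(x)|\varphi(x)\,dx\lesssim\varepsilon\qquad\text{for }|v|\le v_j:=\min(\omega,\sigma_j).\tag{3.5}$$

By symmetry take $j=1$. For a regular window $I$, define

$$E_I=\Omega\cap\{A_1\in I,\ |a_1-A_1|\le\sigma_1\},\qquad e_I=\mathbb E\mathbf 1_{E_I}|\tilde u|.$$

By (3.4), $\mathbb P(E_I)\ge c\varphi_I\sigma_1$. By hypothesis, $\sum_Ie_I\lesssim\varepsilon$.

Let $k=\mathbb EW_1W_2/\|W_1\|^2$ and $B=S_2-kS_1$. Then $W_1$ is independent of $(V,B)$. Let $I^*$ be concentric with $I$, of length $C_1\sigma_1$, and put

$$\Gamma(b)=\int_{I^*}|g_1(x)-g_2(kx+b)|\,dx.$$

On $E_I$, the density of $S_1$ given $(V,B)$ is at least $c/\sigma_1$ on $I^*$. Hence $\mathbb E(\Gamma(B)\mid E_I)\le Ce_I/\varphi_I$.

Let $\mathcal B$ be the closed set on which $\Gamma$ is at most twice this conditional mean. Markov's inequality gives $\mathbb P(B\in\mathcal B,\ S_1\in I)\ge c\varphi_I\sigma_1$, now with $c$ independent of $C_1$. So $\mathbb P(B\in\mathcal B\mid S_1=x)\ge c$ for some $x$. Consequently $\mathcal B$ fills a fixed fraction of an interval of length $\omega$.

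Suppose $k\ne0$. Since $|k|\le1+\omega/\sigma_1$, one has $|k|v_1\le2\omega$. Thus $\mathcal B/k$ contains a compact set $\mathcal S$ of diameter at most $v_1$ and measure at least $cv_1$. For $v=(b-b')/k\in\mathcal S-\mathcal S$, one has $kx+b=k(x+v)+b'$, and so

$$\int_{I^*\cap(I^*-v)}|g_1(x+v)-g_1(x)|\,dx\le\Gamma(b)+\Gamma(b')\le Ce_I/\varphi_I.$$

Every $v\in[-v_1,v_1]$ is a sum of at most $C_2$ elements of $\mathcal S-\mathcal S$, with $C_2$ independent of $C_1$. To see this, translate $\mathcal S$ so that its extreme points are $0$ and $s$. For nonempty compact subsets of the circle $\mathbb R/s\mathbb Z$, normalised measure satisfies $|U+U'|\ge\min(1,|U|+|U'|)$ (Kneser, 1956). So a bounded sum of copies of $\mathcal S$ covers the circle, and it remains to add a bounded multiple of $s$.

Taking $C_1=K+2C_2$ gives $\varphi_I\int_I|g_1(x+v)-g_1(x)|\,dx\le Ce_I$. If $k=0$, this is immediate, because $g_1$ is then within $Ce_I/\varphi_I$ of a constant in $L^1(I^*)$. Summing over $I$ and using Lemma 3.6 proves (3.5). By iteration, (3.5) extends to $|v|\le2\ell v_j$, since such shifts change $\varphi$ by a bounded factor on $[-\ell,\ell]$.

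If $\omega\ge\max(\sigma_1,\sigma_2)$, independence of $W_j$ and $a_j$ gives $\mathbb E|g_j(S_j)-g_j(a_j)|\lesssim\varepsilon$ for both $j$. Thus $\tilde u$ is that close to a $V$-measurable variable, and the lemma follows.

Otherwise, suppose by symmetry that $\omega<\sigma_2$. Let $M(x)$ be the average of $|g_2(x+v)-g_2(x)|$ over $|v|\le\ell\omega$. Then $\mathbb EM(S_j)\lesssim\varepsilon$, and $|g_2(x)-g_2(x')|\le2M(x)+2M(x')$ whenever $|x-x'|\le\ell\omega$. Therefore

$$\mathbb E|g_2(S_1)-g_2(S_2)|\lesssim\varepsilon,\qquad\mathbb E\mathbf 1_\Omega|(g_1-g_2)(S_1)|\lesssim\varepsilon.$$

The events $E_I$ show that $\mathbb P(\Omega\mid S_1=x)\ge c$ on regular windows. By Lemma 3.6 the indicator can be removed, and $\mathbb E|\tilde u|\lesssim\varepsilon$. ∎

The next lemma is the two-dimensional extrapolation inequality. Put $\alpha=\|A_1-A_2\|$. The correlation $r$ of $A_1,A_2$ is at least $-o(1)$, so $\sqrt{1-r^2}$ is comparable to $\alpha$.

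**Lemma 3.8.** *Let $G_j:\mathbb R\to[0,1]$ be $\beta$-Hölder with constant $C$, with $|G_j^{(m)}|\le\sqrt{m!}\,\sigma_j^{-m}$ for all $m$. Put $U=G_1(A_1)-G_2(A_2)$. Define $e_j=\mathbb E(\mathbf 1_\Omega|U|\mid A_j\in I)+\varepsilon$ on each regular window $I$, and $e_j=1$ elsewhere.*

*(i) Suppose that $\Delta\le h$, $\lambda\ge\varepsilon$, and $\varphi e_j\le\lambda$ on all regular windows, for $j=1,2$. Then*

$$|G_1(t)-G_2(s)|\lesssim\lambda/\varphi(t)+\lambda/\varphi(s)\qquad\text{for }|t-s|\le\ell\alpha.$$

*(ii) If $p_5>1/2$ and $\Delta\le\varepsilon$, then $\mathbb E|U|\lesssim\mathbb E\mathbf 1_\Omega|U|+\varepsilon$.*

**Proof.** Assume $\sigma_1\le\sigma_2$ and put $b=K\sigma_2$. On each of its windows, $G_j$ is within $n^{-2}$ of its Taylor polynomial of degree $m=\lceil5\ell/\log\ell\rceil$. The same holds for $G_1-G_2$ on the windows of index $1$.

Remez's inequality (Borwein and Erdélyi, 1995) will be used twice. It states that a polynomial of degree $m$, bounded by $1$ on a fraction $c$ of an interval, is bounded by $(4/c)^m$ on the whole interval. Here $(4/c)^m\lesssim1$. If $\alpha=0$, only Step 3 is needed.

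*Step 1: one window.* Call a point $s$ of a regular window of index $2$ *good* if

$$\mathbb P(\Omega\mid A_2=s)\ge p_4\quad\text{and}\quad\mathbb E(\mathbf 1_\Omega|U|\mid A_2=s)\le Ce_2(s).$$

For large $C$, good points fill a fixed fraction of the window. For good $s$ and large $C'$, the set $E_s=\{t:|G_1(t)-G_2(s)|\le C'e_2(s)\}$ has probability at least $p_5$ under $N(rs,1-r^2)$. If $E_s$ meets $E_{s'}$, then $|G_2(s)-G_2(s')|\le C'(e_2(s)+e_2(s'))$. Two facts follow.

- (F1) For good $s$ in an interval of length $5\alpha$, the sets $E_s$ all have probability at least $c$ under one Gaussian law. At most $1/c$ of them are pairwise disjoint. So the values $G_2(s)$ are covered by $1/c$ intervals of length $C\sup e_2(s)$, the supremum being over these good points.
- (F2) If $p_5>1/2$, there is $c_1\in(0,1)$ such that $E_s$ meets $E_{s'}$ whenever $|s-s'|\le c_1\alpha$. Indeed, the two laws are then within $2p_5-1$ in total variation.

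Let $\Pi$ be the Taylor polynomial on a regular window, and $E$ its set of good points. By (F1),

$$\int_E|\Pi'|\le m|\Pi(E)|\le Cm(1+b/\alpha)e_2.$$

Markov's and Remez's inequalities give $|\Pi'|\lesssim(1/b+1/\alpha)e_2$ on the window. Hence

$$|G_2(s)-G_2(s')|\lesssim e_2\quad\text{for }s,s'\text{ in one closed regular window},\ |s-s'|\le\alpha.\tag{3.6}$$

*Step 2: distances of order $\alpha$.* Put $e=\lambda/\varphi$ in case (i) and $e=e_2$ in case (ii). The claim is that

$$|G_2(s)-G_2(s')|\lesssim e(s)+e(s')\qquad\text{for }|s-s'|\le c\alpha.\tag{3.7}$$

In case (ii), take $c=c_1/3$. One may assume that both windows are regular. If $b\ge c\alpha$, they coincide or are adjacent, and (3.6) applies. Otherwise, move $s$ and $s'$ to good points of their windows by (3.6), and use (F2).

In case (i), take $c=1$. One may assume that $[s-10,s+10]$ lies in the bulk, since otherwise $\varphi(s)\lesssim\varepsilon\le\lambda$. On this interval $\varphi$ varies by a factor $n^{o(1)}$. By Lemma 3.6, the non-regular windows inside it have total length $q\lesssim h/\varphi(s)$. Thus $q^\beta\lesssim e(s)$.

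If $\alpha\le\max(b,q)$, then (3.7) follows from (3.6) and the Hölder condition. Otherwise, every value of $G_2$ on $[s,s']$ is within $n^{o(1)}e(s)$ of its value at a good point at distance at most $2\alpha$. By (F1), the set $G_2([s,s'])$ is covered by boundedly many intervals of length $\lesssim e(s)$. By continuity this set is itself an interval, which proves (3.7).

*Step 3: comparison of the links.* Let $I$ be a regular window of index $1$. Since $\mathbb P(\Omega\mid A_1=t)\ge p_4$ on a fixed fraction of $I$, Markov's and Remez's inequalities give

$$\sup_I|G_1-G_2|\lesssim e_1+\mathbb E\big(|G_2(A_2)-G_2(A_1)|\ \big|\ A_1\in I\big).\tag{3.8}$$

In case (ii), join $A_1$ to $A_2$ in $\lceil\ell^2\rceil$ equal steps. Each intermediate variable has density at most $C\varphi$. By (3.7) and Lemma 3.6,

$$\mathbb E|G_2(A_2)-G_2(A_1)|\lesssim\mathbb Ee_2(A_2)\lesssim\mathbb E\mathbf 1_\Omega|U|+\varepsilon.$$

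Integrating (3.8), and using Lemma 3.6 again, proves (ii).

In case (i), iteration of (3.7) and convexity of $1/\varphi$ give $|G_2(t)-G_2(s)|\lesssim e(t)+e(s)$ for $|t-s|\le\ell\alpha$. By (3.1) and (3.8), $|G_1-G_2|\lesssim e$ on regular windows. Any other point $t$ either has $\varphi(t)\lesssim\varepsilon$, or lies within $\min(1,n^{o(1)}h/\varphi(t))$ of a regular window. The Hölder condition extends the bound to such points, and (i) follows. ∎

The proofs of Lemmas 3.6 and 3.8 use only one pair satisfying (3.3) and (3.4). For any single pair, one may take $V=\operatorname{span}(T_1,T_2)$, $A_j=T_j$, $\sigma_j=\eta$ and $G_j(t)=\mathbb Eg_j(t+\eta\zeta_j)$. Hermite's formula gives the derivative bounds. Moreover, $|U-u|\lesssim\varepsilon$ and $c_0\mathbb E\mathbf 1_\Omega|U|\le Q|U|$. Thus, in version B,

$$P|u|\lesssim Q|u|+\varepsilon\quad\text{for every pair from }\mathcal F.\tag{3.9}$$

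**Proof of Lemma 3.3.** Apply Lemma 3.4. For $z\in\mathcal Z'$, put

$$G_{j,z}(t)=\mathbb Eg_j(\|a_j\|t+W_j),\qquad U_z=G_{1,z}(A_1)-G_{2,z}(A_2).$$

These links and their averages satisfy the conditions of Lemma 3.8. By (3.4), $|U_z-\mathbb E(\tilde u_z\mid V)|\lesssim\varepsilon$ outside a negligible event.

At least half of the pairs have $\mathbb E|U_z|\gtrsim\tau^{-9}\varepsilon$. In case (a), this follows by taking means. In case (b), Lemma 3.5 with $v=1$ and $H_z=|\tilde u_z|$ gives $\operatorname{av}\mathbb E\mathbf 1_\Omega|\tilde u_z|\lesssim\varepsilon$. Lemma 3.7 then applies to half of the pairs.

Now $\mathbb E[\mathbf 1\{|A_j|\le\ell\}/\varphi(A_j)]=2\ell$. So each of these pairs has a point $(t,s)\in[-\ell,\ell]^2$ with $|t-s|\le\ell\alpha$ and

$$|G_{1,z}(t)-G_{2,z}(s)|\gtrsim\tau^{-9}\varepsilon\,\{1/\varphi(t)+1/\varphi(s)\}.$$

Classify by the sign of the difference and by the grid square of side $h$ containing $(t,s)$. By the Hölder condition, one point and one sign serve a subfamily of proportion at least $n^{-3}$. Let $G_j$ and $U$ be the averages over this subfamily. The last inequality persists for $G_1,G_2$.

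Lemma 3.8(i) therefore forces a regular window $I$, of some index $j$ and length $b=K\sigma_j$, with

$$\mathbb E(\mathbf 1_\Omega|U|\,\mathbf 1\{A_j\in I\})\gtrsim\tau^{-9}\varepsilon b.$$

Take $v=\operatorname{sign}(U)\mathbf 1\{A_j\in I\}$ and $\psi=\rho v/C$, where $|\rho|\le C$. Lemma 3.5 with $H_z=\tilde u_z$ gives

$$\operatorname{av}Q(\psi u_z)\ge C^{-1}\mathbb E(\mathbf 1_\Omega vU)-n^{o(1)}\varepsilon b\ge2\tau^{-8}\varepsilon b.$$

Each term of the average is at most $1$. Hence a proportion at least $\varepsilon b\ge1/n$ of the terms are at least $\tau^{-8}\varepsilon b$. The total proportion in $\mathcal Z$ is at least $n^{-4}\exp(-n^{o(1)}\tau^{-5})$, as required. ∎

## 4. Minimax optimality

Fix a centred Gaussian law of infinite rank. Choose $e_k\in\mathcal H$ so that the variables $\xi_k=\langle e_k,X\rangle$ are independent and standard. Let $\Theta_D$ be the set of finite sums $\sum\theta_ke_k$ with

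$$\sum_k\theta_k^2=1,\qquad\sum_{k\ge3}k^{2/D}\theta_k^2\le1.$$

With the Euclidean distance between coefficients, the classical entropy bound for ellipsoids gives (H1) for $L$ large enough. Fix such an $L$. Let $\mathcal M_p$ be the model (2.1), (H2), (H3) with $\Theta=\Theta_D$.

**Theorem 4.1.** *For every $\beta\in(0,1]$ and $D>0$,*

$$\inf_{\hat\vartheta}\sup_{\mathcal M_p}\mathbb E\mathcal L(\hat\vartheta)=\begin{cases}n^{-\beta/\max(2\beta+1,\,2\beta+D)+o(1)},&1/2<p\le1,\\[2pt] n^{-\beta/\max(2\beta+1,\,2\beta+D,\,1+D)+o(1)},&0<p<1/2.\end{cases}$$

**Proof.** The upper bounds follow from Theorem 3.1, since $\mathcal L\le1$ and $\kappa$ is arbitrarily small.

For the lower bounds, let $Y$ have conditional density $1+\mu(X)(1-2y)$ on $[0,1]$, with $|\mu|\le1/2$. Its conditional distribution function is $y+\mu(X)y(1-y)$. Two such models are at distance $P|\mu-\mu'|/6$ in the loss $\mathcal L$. With $\delta\equiv1$, their Kullback–Leibler divergence per observation is at most $CP(\mu-\mu')^2$.

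For small $\sigma>0$, put $m=\lfloor\sigma^{-D}\rfloor-2$. For $j=1,2$ and $\omega\in\{-1,1\}^m$, define

$$T_{j,\omega}=\sqrt{1-\sigma^2}\,\xi_j+\frac{\sigma}{\sqrt m}\sum_{k=1}^m\omega_k\xi_{k+2}.\tag{4.1}$$

These variables correspond to indices in $\Theta_D$.

Two bounds hold already for complete data. They use the Varshamov–Gilbert lemma and Fano's inequality (Tsybakov, 2009), with amplitude $a=ch^\beta$ and $c$ small.

- Take $nh^{2\beta+1}=1$. Let $\mu$ be a signed sum of $\lfloor1/h\rfloor$ disjoint bumps in $\xi_1\in[0,1]$, of width $h$ and height $a$. There are $\exp(c'/h)$ such functions at mutual distances of order $a$, with divergences at most $Cc^2/h$. This gives the lower bound $n^{-\beta/(2\beta+1)}$.
- Take $nh^{2\beta+D}=1$, $\sigma=h$ and $\mu=a\sin(T_{1,\omega}/h)$. There are $2^{m/8}$ choices with $\|T-T'\|^2\ge h^2/2$. For these, $\mathbb E(\sin(T/h)-\sin(T'/h))^2\ge1-e^{-1/4}-o(1)$. The distances are of order $a$ and the divergences are at most $Cc^2m$. This gives the lower bound $n^{-\beta/(2\beta+D)}$.

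The remaining bound follows from Le Cam's two-hypothesis argument, the inequality $P|\mu-\mu'|\ge|P\mu-P\mu'|$, and the next lemma. ∎

**Lemma 4.1.** *Let $p<1/2$ and $\kappa,c_*>0$. For large $n$, there are two priors on the models of the above form in $\mathcal M_p$ with the following properties. The two laws of the data are within $c_*$ in total variation. The value of $P\mu$ is constant under each prior, and its two values differ by at least $n^{-\beta/\max(2\beta+1,\,1+D)-2\kappa}$.*

**Proof.** Put $t_1=0$. Fix a small $t_2>0$ and a large $M$ such that, with $q=(1+2/M)^{-1}$,

$$q(1-2/M)\,\mathbb P(\xi_1>t_2)>p.$$

For a small $b$, remove the square $\{|\xi_1-t_1|\le3b,\ |\xi_2-t_2|\le3b\}$ from each of the sets

$$\{\xi_1\le t_1+3b,\ \xi_2\le t_2+3b\},\qquad\{\xi_1\ge t_1-3b,\ \xi_2\ge t_2-3b\}.$$

Call the resulting disjoint blocks $B_0,B_1$, and let $\iota=\mathbf 1_{B_1}$. The reference law $\mathbb P_0$ has $\pi=q\mathbf 1_{B_0\cup B_1}$ and $\mu=a\iota$. It need not belong to the model.

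Let $\chi$ and $\lambda$ be fixed smooth $[0,1]$-valued functions rescaled by $b$. The step $\chi$ is $0$ below $-b$ and $1$ above $b$. The cut-off $\lambda$ is $1$ on $[-4b,4b]$ and vanishes outside $[-5b,5b]$.

*The exponent $\beta/(1+D)$.* Take

$$\sigma=(n\ell^2)^{-1/(1+D)},\qquad b=\ell\sigma,\qquad h=n^{-\kappa}\sigma,\qquad a=ch^\beta.$$

Under prior $j$, draw $\omega$ uniformly, put $t=T_{j,\omega}-t_j$, and set

$$\mu=a\{\chi(t)+M\lambda(t)\sin(t/h)\},\qquad\pi=qw\mathbf 1_{B_0\cup B_1},\qquad w=1-\frac2M\lambda(t)(\chi(t)-\iota)\sin(t/h).$$

For small $c$, (H2) holds. For (H3), let $j'=3-j$. Whatever the value of $\xi_j$, the blocks contain one of the half-lines $\xi_{j'}<t_{j'}-3b$ and $\xi_{j'}>t_{j'}+3b$. Since $\xi_{j'}$ is independent of $(\xi_j,T_{j,\omega})$, (H3) holds for large $n$.

Also $P\mu=a\{\mathbb P(\xi_1>t_j)+o(1)\}$, and this does not depend on $\omega$. So the two values differ by at least $c'a$.

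Let $\Lambda_\omega$ be the likelihood ratio of one observation with respect to $\mathbb P_0$. It equals $1$ off the blocks. On the blocks,

$$\Lambda_\omega-1=\frac{\delta-q}{1-q}(w-1)+\frac{\delta(1-2Y)}{1+a\iota(1-2Y)}\,w(\mu-a\iota).$$

The two oscillations were chosen so that their product cancels the step:

$$\frac{w(\mu-a\iota)}{a}=(\chi-\iota)(1-\lambda^2)+\lambda\Big\{M-\frac2M(\chi-\iota)^2\Big\}\sin\frac th+\lambda^2(\chi-\iota)\cos\frac{2t}h.$$

On the blocks, the first term vanishes unless $|T_{j,\omega}-\xi_j|>b$, which has negligible probability. Apart from this term, $\Lambda_\omega-1$ is a sum of boundedly many functions $k(t)e^{ivt}$, with bounded coefficients depending on $(\xi_1,\xi_2,\delta,\delta Y)$. Here $|v|\ge1/h$, the function $k$ is supported in $[-5b,5b]$, and $|k^{(N)}|\le C_Nb^{-N}$. In particular,

$$\mathbb E_0(\Lambda_\omega-1)(\Lambda_{\omega'}-1)\le Cb.$$

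Suppose now that $|\omega\cdot\omega'|\le m/2$. Under $\mathbb P_0$, given $(\xi_1,\xi_2,\delta,\delta Y,T_{j,\omega'})$, the variable $t$ is Gaussian with standard deviation at least $\sigma/2$. Integrating by parts $N$ times bounds the conditional mean of each oscillating term by $C_N(h/\sigma)^N=C_Nn^{-N\kappa}$. For $N$ large, the last displayed expectation is therefore at most $n^{-2}$.

By Hoeffding's inequality, $|\omega\cdot\omega'|>m/2$ has probability at most $2e^{-m/8}$. So the $\chi^2$-divergence of each mixture from $\mathbb P_0^{\otimes2n}$ is at most

$$(1+n^{-2})^{2n}-1+2\exp(Cnb-m/8).$$

This tends to $0$, because $nb=\sigma^{-D}/\ell=o(m)$.

*The exponent $\beta/(2\beta+1)$.* Take $b=n^{-1/(2\beta+1)}$, $a=cb^\beta$, $w=1$ and $\mu=a\chi(\xi_j-t_j)$. The hypotheses and the gap are checked as before. On the blocks, $\mu=a\iota$ unless $|\xi_j-t_j|\le b$. So each divergence from $\mathbb P_0^{\otimes2n}$ is at most $Cna^2b=Cc^2$, which is as small as desired.

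Using whichever construction has the larger gap completes the proof. ∎

### 4.1. Application: The quantiles of the response

Let $\mathcal M_p'$ be the part of $\mathcal M_p$ in which $Y$ has a density at least $1/2$ on $[0,1]$. Fix $\gamma\in(0,1)$. In version C, put $r_n=2n^{10\kappa}h^\beta$.

**Corollary 4.1.** *For $p<1/2$,*

$$\inf_{\hat\vartheta}\sup_{\mathcal M_p'}\mathbb E|\hat\vartheta-\vartheta(\gamma)|=n^{-\beta/\max(2\beta+1,\,1+D)+o(1)}.$$

**Proof.** Take the first grid point at which $\hat F_Y\ge\gamma$, or $1$ if there is none. On the event of Theorem 3.1(3), its error is at most $2r_n+1/n$. Conversely, the priors of Lemma 4.1 lie in $\mathcal M_p'$ and have $F_Y(y)=y+y(1-y)P\mu$. Their $\gamma$-quantiles differ by at least a constant multiple of the gap in $P\mu$. ∎

### 4.2. Confidence intervals

Let $y_-$ be the last grid point with $\hat F_Y<\gamma-r_n$, or $0$ if there is none. Let $y_+$ be the first with $\hat F_Y\ge\gamma+r_n$, or $1$ if there is none.

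**Corollary 4.2.** *Under the assumptions of Theorem 3.1(3), for large $n$, the interval $[y_-,y_+]$ contains $\vartheta(\gamma)$ with probability at least $1-n^{-2}$. If $Y$ has a density at least $1/2$, its length on the same event is at most $8r_n+2/n$.*

*For $p<1/2$, every interval with a fixed coverage above $1/2$ throughout $\mathcal M_p'$ has maximal expected length at least $n^{-\beta/\max(2\beta+1,\,1+D)-o(1)}$.*

**Proof.** The first two assertions follow by inverting Theorem 3.1(3). For the last, take $c_*$ small in Lemma 4.1. Under the first prior, the interval then contains both quantiles with probability bounded away from zero. ∎

**Remark 4.1.** For a Lipschitz link and $D=2$, as in Remark 2.1, the minimax exponent for conditional quantiles is $1/4$. For $p<1/2$, the exponent for $\vartheta(\gamma)$ is $1/3$.

For Brownian curves, with $e_k$ proportional to the eigenfunctions, $\Theta_1$ is bounded in $L^2[0,1]$. If $\beta<1/2$, the conditional exponent on this set falls from $\beta/(2\beta+1)$ to $\beta/2$ as $p$ crosses $1/2$ downwards.

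## 5. Conclusions

For Gaussian curves, bounded responses and Hölder links of order $\beta\le1$, a response probability bounded below along the unknown index suffices to estimate the conditional quantiles at a polynomial rate in average error. On the ellipsoids $\Theta_D$, and for $p\ne1/2$, missing responses change the minimax exponent exactly when $p<1/2$ and $2\beta<\min(1,D)$. In that region, undetectable oscillations of the link and of the response probability can hide which direction connects two groups of respondents.

Some questions remain open here. The rates are determined only up to factors $n^{o(1)}$. At $p=1/2$, the conditional exponent is settled only when $2\beta\ge\min(1,D)$. For the unconditional quantile with $p\ge1/2$, only an upper bound is given. Adaptation to the constants of the model, efficient computation and non-Gaussian curves are not treated.
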